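# DISCONTINUOUS MAYER PROBLEM FOR CONTROLLED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaskacz and Quincampoix proved that the value of a deterministic Mayer problem with any bounded terminal cost is both the supremum of the subsolutions and the infimum of the supersolutions of the Bellman equation. We study when this remains true for controlled diffusions with bounded Lipschitz coefficients. If the noise never vanishes, it is true at a given initial position for all bounded Borel data if and only if the terminal laws are uniformly absolutely continuous. If, in addition, the rank of the noise does not depend on the state, it is true everywhere for all such data if and only if the control leaves the covariance unchanged and moves the drift only within the range of the covariance. For uniformly parabolic equations and Borel data with values in $[0,1]$, the two envelopes differ by at most $1/e$, and they agree for indicator functions. The constant $1/e$ is optimal for every such equation with constant coefficients and controlled covariance.

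*2020 Mathematics Subject Classification.* 49L25, 93E20, 35K55, 31C45.

*Key words and phrases.* Mayer problem, controlled diffusions, Borel terminal data, Hamilton–Jacobi–Bellman equations, Perron envelopes.

## 1. Introduction

We consider the stochastic Mayer problem

$$\text{maximize } \mathbb E\, g(X_T) \tag{1}$$

over the relaxed solutions of

$$dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\qquad X_{t_0}=x_0,\qquad \alpha_t\in\mathcal A, \tag{2}$$

where $g:\mathbb R^n\to\mathbb R$ is bounded and Borel. Its value is denoted by $V_g(t_0,x_0)$. With $a=\sigma\sigma^{\top}$, the associated Bellman equation is

$$\begin{cases}\partial_tu+H(x,Du,D^2u)=0&\text{in }(0,T)\times\mathbb R^n,\\ u(T,\cdot)=g,\end{cases} \tag{3}$$

where

$$H(x,p,N)=\max_{\alpha\in\mathcal A}\Big\{b(x,\alpha)\cdot p+\tfrac12\operatorname{tr}\big(a(x,\alpha)N\big)\Big\}.$$

For $\sigma=0$, Plaskacz and Quincampoix [19] showed that $V_g$ is at once the supremum of the upper semicontinuous subsolutions and the infimum of the lower semicontinuous supersolutions of (3). No regularity of $g$ is needed. (They minimize, which amounts to changing the sign of $g$.) Thus every strict upper or lower bound on the value can be verified from the equation alone. They extended the result to differential games with semicontinuous data in [20].

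For diffusions, dual descriptions of the value are due to Fleming and Vermes [11] for continuous data and to Goreac and Serea [12] for semicontinuous data; see also the stochastic Perron method [3]. Measurable rewards have been studied by probabilistic methods in the theory of volatility uncertainty [7], [18]. For measurable coefficients, see [5].

Our purpose is to find out for which diffusions the theorem of [19] holds for all bounded Borel data. We obtain three results.

- If the noise never vanishes, it holds at $(t_0,x_0)$ exactly when the laws of $X_T$ are uniformly absolutely continuous with respect to one measure (Theorem 3).
- If moreover the rank of $\sigma$ does not depend on $x$, it holds everywhere exactly when the control acts through a Girsanov change of drift (Theorem 6). In particular, it fails for every uniformly parabolic Bellman equation whose covariance depends on the control.
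- For uniformly parabolic equations and $0\le g\le1$, the infimum of the supersolutions lies between $V_g$ and $V_g-V_g\log V_g$. For constant coefficients with controlled covariance, the upper bound is optimal (Theorem 8).

The failure has a simple source. A noise that cannot be switched off turns a rapidly oscillating reward into a bet that the controller cannot win on average. We place such bets on infinitely many disjoint open sets and give the reward $0$ elsewhere. A lower semicontinuous majorant must refund almost all the losses on all but finitely many of these sets. If the controller can aim at each of them, the refund has a positive price.

Several ingredients have a history. Davies' example [6] shows that the supremum of a compact family of measures need not be outer regular. Singular transition laws of nondegenerate diffusions go back to Fabes and Kenig [9]. Our argument for indicator functions adapts the approximation theorem of Maitra, Purves and Sudderth for discrete gambling problems (see [17]). The function $m-m\log m$ is the sharp bound for the expected maximum of a $[0,1]$-valued martingale with mean $m$ (see Hill and Kertz [14]), and our extremal data are modelled on the extremal martingales.

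The following hypothesis is in force throughout.

**(H1)** $\mathcal A$ is a compact metric space. The maps $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $\alpha$.

## 2. Mayer problem with nonvanishing noise

### 2.1. Generalized solutions and preliminary facts

We write usc and lsc for upper and lower semicontinuous, and $BUC$ for the bounded uniformly continuous functions.

A *subsolution* is a bounded usc function $\phi$ on $(0,T]\times\mathbb R^n$ satisfying $\partial_t\phi+H(x,D\phi,D^2\phi)\ge0$ in the viscosity sense for $t<T$. A *supersolution* is a bounded lsc function satisfying the opposite inequality.

**Definition 1** (after [19]). Put

$$\underline U_g=\sup\{\phi:\ \phi\text{ subsolution},\ \phi(T,\cdot)\le g\},\qquad \overline U_g=\inf\{\psi:\ \psi\text{ supersolution},\ \psi(T,\cdot)\ge g\}.$$

If $\underline U_g=\overline U_g$, this function is the *generalized solution* of (3).

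Let $\mathcal P(x)$ be the set of relaxed solutions of (2) issued from $x$ at time $0$. These are the laws of continuous semimartingales whose drift and covariance rates $(b_t,a_t)$ belong, for almost every $t$, to the convex hull of $\{(b(X_t,\alpha),a(X_t,\alpha)):\alpha\in\mathcal A\}$. Set

$$S_\tau g(x)=\sup_{P\in\mathcal P(x)}\mathbb E^Pg(X_\tau),\qquad\text{so that}\quad V_g(t,\cdot)=S_{T-t}g.$$

The operators $S_\tau$ are monotone and sublinear, and they commute with the addition of constants. We use the following classical facts ([8], [10], [4]).

**(P1)** The set $\mathcal P(x)$ is nonempty and weakly compact. Under each $P\in\mathcal P(x)$ we have $\mathbb E^P\sup_{t\le s}|X_t-x|^2\le Cs$ for $s\le T$. The conditional law of $X_{s+\cdot}$ given the past $\mathcal F_s$ belongs almost surely to $\mathcal P(X_s)$.

**(P2)** If $f\in BUC$, then $V_f$ is a bounded uniformly continuous viscosity solution of (3), and $S_{s+\tau}f=S_sS_\tau f$. A subsolution lying below a supersolution at time $T$ lies below it everywhere.

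Monotone convergence and conditioning give, for bounded lsc $h$ and bounded Borel $g,f$,

$$S_{s+\tau}h=S_sS_\tau h,\qquad\qquad S_\tau g\le f\ \Longrightarrow\ S_{s+\tau}g\le S_sf. \tag{4}$$

**Proposition 2.** *For every bounded Borel $g$,*

$$\underline U_g=V_g,\qquad \overline U_g=\inf\{V_h:\ h\text{ bounded and lsc},\ h\ge g\}.$$

*Proof.* Let $h$ be bounded lsc and $k$ bounded usc. Take $h_j\uparrow h$ and $k_j\downarrow k$ with $h_j,k_j\in BUC$. Then $V_{h_j}\uparrow V_h$ by monotone convergence, and $V_{k_j}\downarrow V_k$ by compactness of $\mathcal P(x)$.

By stability, $V_h$ is a supersolution and $V_k$ is a subsolution. By comparison with $V_{h_j}$ and $V_{k_j}$, they are respectively the smallest and the largest ones with these terminal values. This proves the formula for $\overline U_g$, and shows that $\underline U_g$ is the supremum of $V_k$ over bounded usc $k\le g$. For each fixed $P$, the Vitali–Carathéodory theorem gives $\sup_k\mathbb E^Pk(X_\tau)=\mathbb E^Pg(X_\tau)$. Hence $\underline U_g=V_g$. $\square$

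Over short times, uniformly continuous factors can be frozen. For $G\in BUC$ put

$$\omega_G(s)=\sup_x\sup_{P\in\mathcal P(x)}\mathbb E^P|G(X_s)-G(x)|,$$

which tends to $0$ with $s$. If $G,\rho\in BUC$, $\rho\ge0$, and $\varphi$ is Borel with $|\varphi|\le1$, then

$$|S_s(G+\rho\varphi)-G-\rho S_s\varphi|\le\omega_G(s)+\omega_\rho(s). \tag{5}$$

Consequently, if also $\varphi\in BUC$ and $0<s\le\tau$,

$$\begin{aligned}S_\tau(G+\rho\varphi)&\ge S_{\tau-s}(G+\rho S_s\varphi)-\omega_G(s)-\omega_\rho(s),\\ S_{\tau-s}G&\ge S_\tau G-\omega_G(s).\end{aligned} \tag{6}$$

The errors do not depend on $\varphi$.

### 2.2. A necessary and sufficient condition

A set $\mathcal M$ of probability measures on $\mathbb R^n$ is *uniformly absolutely continuous* if there is a probability measure $\mu$ such that $\sup_{\mu'\in\mathcal M}\mu'(E)\to0$ as $\mu(E)\to0$. We introduce the hypothesis

**(H2)** $\sigma(x,\alpha)\ne0$ for all $x$ and $\alpha$.

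The matrix $a$ may be degenerate, and its range may vary with $x$ and $\alpha$.

**Theorem 3.** *Assume* (H1) *and* (H2)*, and fix $(t_0,x_0)\in(0,T)\times\mathbb R^n$. The following are equivalent.*

(i) *$\underline U_g(t_0,x_0)=\overline U_g(t_0,x_0)$ for every bounded Borel $g$.*

(ii) *The same equality holds whenever $g$ is a difference of two bounded lsc functions.*

(iii) *The laws of $X_T$ in* (2) *are uniformly absolutely continuous.*

The proof uses a classical compactness criterion.

**Proposition 4** (Grothendieck [13], Bartle–Dunford–Schwartz [2]). *A set $\mathcal M$ of probability measures on $\mathbb R^n$ is uniformly absolutely continuous if and only if $\sup_{\mu\in\mathcal M}\mu(O_j)\to0$ for every sequence of pairwise disjoint open sets $O_j$.*

The next lemma provides the bets.

**Lemma 5.** *Let $\chi:\mathbb R^n\to[0,1]$ be smooth with bounded derivatives, and let $I\subset\{1,\dots,n\}$. Suppose that $\sum_{i\in I}a_{ii}(x,\alpha)\ge\lambda>0$ for all $x\in\operatorname{supp}\chi$ and all $\alpha$. Put $\Lambda=\sup\operatorname{tr}a$, $\gamma=\lambda/\Lambda$ and*

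$$w_{r,z}(x)=\chi(x)\Big(\gamma-\sum_{i\in I}\big(1-\cos(x_i/r+z_i)\big)\Big).$$

*Then $\limsup_{r\to0}\sup_{x,z}S_\tau w_{r,z}(x)\le0$ for every $\tau>0$.*

*Proof.* Write $w=w_{r,z}$ and $\theta_i=x_i/r+z_i$. On the support of $\chi$,

$$\sum_{i\in I}a_{ii}\cos\theta_i\ge\lambda-\Lambda\sum_{i\in I}(1-\cos\theta_i).$$

Hence, for $r\le1$,

$$H(x,Dw,D^2w)\le-\frac{\Lambda}{2r^2}\,w+\frac Cr,$$

where $C$ does not depend on $r$ or $z$. Since $|w|\le2n$, Itô's formula and Gronwall's lemma give

$$S_\tau w\le 2n\exp\Big(-\frac{\Lambda\tau}{2r^2}\Big)+\frac{2Cr}{\Lambda}.\qquad\square$$

*Proof of Theorem 3.* Put $\tau=T-t_0$ and let $\mathcal M$ be the set of terminal laws. Clearly (i) implies (ii).

Assume (iii), with reference measure $\mu$. There are lsc functions $h_j$ with $g\le h_j\le\sup g$ and $\int(h_j-g)\,d\mu\to0$. Then $\int(h_j-g)\,d\mu'\to0$ uniformly in $\mu'\in\mathcal M$. Proposition 2 gives (i).

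We now suppose that (iii) fails and construct a function violating (ii).

*Step 1. The disjoint sets.* By Proposition 4 and the tightness of $\mathcal M$, there are $\delta>0$, pairwise disjoint open sets $O_j$ contained in one ball, and $\mu_j\in\mathcal M$ with $\mu_j(O_j)>\delta$. Choose $\chi_j\in C_c^\infty(O_j)$ with values in $[0,1]$ and $\int\chi_j\,d\mu_j>\delta$.

By (H2), $\operatorname{tr}a\ge\lambda>0$ on the ball. So Lemma 5 applies to every $\chi_j$, with $I=\{1,\dots,n\}$ and the same $\gamma$. Let $\kappa>0$ be the mean value of $\big(\gamma-\sum_i(1-\cos z_i)\big)^+$ over $z\in[0,2\pi]^n$.

After a diagonal extraction, $p_k=\lim_j\mu_j(O_k)$ exists for each $k$, and $\sum_kp_k\le1$. Discarding finitely many indices and renumbering from $1$, we may assume

$$2n\sum_kp_k\le\kappa\delta/4. \tag{7}$$

*Step 2. The terminal function.* Apply Lemma 5 to $\chi_j$, and choose $r_j$ such that $S_\tau w_{r_j,z}\le2^{-j}\kappa\delta/4$ for all $z$. The mean value of $w_{r_j,z}^+(x)$ over $z$ is $\kappa\chi_j(x)$. Thus for some $z$ the function $w_j=w_{r_j,z}$ satisfies $\int w_j^+\,d\mu_j\ge\kappa\delta$.

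Set $g=\sum_jw_j$. Both $g^+=\sum_jw_j^+$ and $g^-=\sum_jw_j^-$ are bounded and lsc. Moreover

$$V_g(t_0,x_0)\le\sum_jS_\tau w_j(x_0)\le\kappa\delta/4.$$

*Step 3. Its majorants.* Let $h\ge g$ be bounded and lsc, and let $\eta>0$. The set $\{h\le-\eta\}$ is closed and contained in the bounded set $\bigcup_kO_k$. It is therefore contained in $\bigcup_{k<N}O_k$ for some $N$. For $j\ge N$ it follows that

$$h\ge\sum_{k<N}w_k+w_j^+-\eta\quad\text{on }\mathbb R^n.$$

Integrate against $\mu_j$, let $j\to\infty$, and use (7). This gives $V_h(t_0,x_0)\ge3\kappa\delta/4-\eta$. By Proposition 2,

$$\overline U_g(t_0,x_0)\ge3\kappa\delta/4>\underline U_g(t_0,x_0).\qquad\square$$

## 3. Equations solvable for all Borel data

We now express condition (iii) in terms of the coefficients.

**Theorem 6.** *Assume* (H1)*, and assume that for each $\alpha$ the rank of $\sigma(x,\alpha)$ is positive and independent of $x$. Then* (3) *has a generalized solution for every bounded Borel $g$ if and only if, for all $x,\alpha,\alpha'$,*

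$$a(x,\alpha)=a(x,\alpha')\quad\text{and}\quad b(x,\alpha)-b(x,\alpha')\in\operatorname{range}a(x,\alpha). \tag{8}$$

*In that case the generalized solution is $V_g$.*

The necessity rests on the following lemma. It says that uniform absolute continuity fails as soon as a bounded number of tests can tell two controls apart at arbitrarily small times.

**Lemma 7.** *Let $D$ be a closed ball, $J\in\mathbb N$ and $\beta_0>0$. Suppose that for every sufficiently small $s>0$ there are $\varphi^1,\dots,\varphi^J\in BUC$, bounded by $1$, with the following property: for every $x\in D$ there are $j$ and $P,P'\in\mathcal P(x)$ such that*

$$|\mathbb E^P\varphi^j(X_s)-\mathbb E^{P'}\varphi^j(X_s)|\ge\beta_0. \tag{9}$$

*If $t_0<T$ and one of the laws of $X_T$ in* (2) *charges the interior of $D$, then these laws are not uniformly absolutely continuous.*

*Proof.* The sum $S_s\varphi^j+S_s(-\varphi^j)$ is nonnegative and dominates the left side of (9). So the average of $S_s\varphi$ over the $2J$ functions $\varphi=\pm\varphi^j$ is at least $\beta=\beta_0/(2J)$ on $D$.

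Put $\tau=T-t_0$. Take a continuous $f:\mathbb R^n\to[0,1]$, supported in $D$, with $S_\tau f(x_0)>0$. Fix $N\in\mathbb N$ and $\varepsilon>0$. We shall choose times $s_1,\dots,s_N$ successively. Let $\varphi_k$ be drawn uniformly and independently from the $2J$ functions associated with $s_k$, and write $\langle\cdot\rangle$ for the average over these draws. Define

$$G_k=f\cdot\big(\varphi_1+\dots+\varphi_k+(N-k)\beta\big)\qquad(0\le k\le N).$$

Once $s_1,\dots,s_{k-1}$ are fixed, there are finitely many possibilities for $G_{k-1}$. Apply (6) with $G=G_{k-1}-\beta f$ and $\rho=f$, and average over $\varphi_k$. By sublinearity, the average of $S_{\tau-s_k}(G+fS_{s_k}\varphi_k)$ is at least $S_{\tau-s_k}G_{k-1}$. Hence, for $s_k$ small enough,

$$\langle S_\tau G_k\rangle\ge\langle S_\tau G_{k-1}\rangle-\varepsilon.$$

The function $\psi=G_N/N$ therefore satisfies

$$|\psi|\le1,\qquad \langle S_\tau\psi(x_0)\rangle\ge\beta S_\tau f(x_0)-\varepsilon,\qquad\langle\psi(y)^2\rangle\le1/N\quad\text{for all }y.$$

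Uniform absolute continuity with respect to $\mu$ would give a constant $C_\varepsilon$ such that $S_\tau\psi(x_0)\le\varepsilon+C_\varepsilon\int\psi^2\,d\mu$ whenever $|\psi|\le1$. Letting $N\to\infty$ and then $\varepsilon\to0$, we would obtain $S_\tau f(x_0)=0$, a contradiction. $\square$

*Proof of Theorem 6.*

*Step 1. Sufficiency.* Assume (8) and write $a(x)$ for the common covariance. Its rank is constant, so its pseudo-inverse is continuous. Fix $\alpha_0$, and let $Q\in\mathcal P(x_0)$ correspond to this constant control. Let $T_R$ be the exit time from the ball of radius $R$ about $x_0$.

Under any $P\in\mathcal P(x_0)$ we have $b_t-b(X_t,\alpha_0)=a(X_t)\theta_t$, where $\theta_t$ is bounded up to $T_R$ by a constant independent of $P$. Remove this additional drift up to $T_R$ by Girsanov's theorem. By uniqueness for Lipschitz equations, the resulting law agrees with $Q$ up to $T_R$. The Cauchy–Schwarz inequality gives

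$$P(X_\tau\in E)\le C/R^2+C_R\,Q(X_\tau\in E)^{1/2}.$$

So the terminal laws are uniformly absolutely continuous, and Theorem 3 applies at every initial position.

For the necessity it suffices to find a ball $D$ as in Lemma 7. Indeed, the interior of $D$ is charged when $x_0$ is its centre and $t_0$ is close to $T$.

*Step 2. Controlled covariance.* Suppose that $a(x_*,\alpha_1)\ne a(x_*,\alpha_2)$. Choose a unit vector $\nu$ with $\nu\cdot a(x_*,\alpha_1)\nu\ne\nu\cdot a(x_*,\alpha_2)\nu$. Under a constant control $\alpha$ we have $X_s-x=\sigma(x,\alpha)W_s+O(s)$ in $L^2$. Hence, uniformly in $x$,

$$\mathbb E\exp\big(i\nu\cdot(X_s-x)/\sqrt s\big)\longrightarrow\exp\big(-\tfrac12\nu\cdot a(x,\alpha)\nu\big)\qquad(s\to0).$$

On a small ball $D$ about $x_*$, the limits for $\alpha_1$ and $\alpha_2$ stay a positive distance apart. Thus (9) holds with the two functions $\cos(\nu\cdot y/\sqrt s)$ and $\sin(\nu\cdot y/\sqrt s)$.

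*Step 3. Drift outside the range of the covariance.* Suppose that $a=a(x)$ does not depend on the control, but that $d=b(\cdot,\alpha_1)-b(\cdot,\alpha_2)$ satisfies $d(x_*)\notin\operatorname{range}a(x_*)$. The projection onto $\ker a(y)$ is continuous in $y$. So there are $\delta>0$, a closed ball $D'$ about $x_*$, and unit vectors $\nu(y)$ such that

$$\nu(y)\in\ker a(y),\qquad \nu(y)\cdot d(y)\ge\delta\qquad(y\in D').$$

Let $D$ be the concentric ball of half the radius.

Let $M\ge1$, to be fixed below, and put $\ell=M\sqrt s$ and $r=M^2s$. Take $\zeta\in C_c^\infty((-\frac12,\frac12)^n)$ with values in $[0,1]$ and equal to $1$ on $[-\frac14,\frac14]^n$. For $\xi\in\{0,\frac18,\dots,\frac78\}^n$ and $z\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ define

$$\varphi_{\xi,z}(y)=\sum_{c\in\ell(\mathbb Z^n+\xi)\cap D'}\zeta\Big(\frac{y-c}{\ell}\Big)\cos\Big(\frac{\nu(c)\cdot y}{r}+z\Big).$$

These $4\cdot8^n$ functions are bounded by $1$. For small $s$ they are Lipschitz with constant $2/r$.

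Fix $x\in D$. Choose $\xi$ and $c\in\ell(\mathbb Z^n+\xi)$ with $|x-c|_\infty\le\ell/16$, and put $\nu=\nu(c)$. For small $s$ we have $c\in D'$ and $\nu\cdot d(x)\ge\delta/2$. Choose $z$ such that $-\sin(\nu\cdot x/r+z)\ge1/2$.

Let $X$ and $X'$ start from $x$, with drifts $b(\cdot,\alpha_1)$ and $b(\cdot,\alpha_2)$, the same diffusion matrix $\sigma(\cdot,\alpha_1)$ and the same Brownian motion. Both laws belong to $\mathcal P(x)$. Gronwall's lemma and Itô's isometry give

$$\|X_s-X'_s-s\,d(x)\|_{L^2}\le Cs^{3/2},\qquad\|\nu\cdot(X'_s-x)\|_{L^2}\le CMs. \tag{10}$$

The second estimate uses $|\sigma(y,\alpha_1)^\top\nu|\le C|y-c|$. Here and below, $C$ is independent of $M$, $s$ and $x$.

Outside an event of probability at most $C/M^2$, both $X_s$ and $X'_s$ lie in $c+\ell[-\frac14,\frac14]^n$. On this cube $\varphi_{\xi,z}(y)=\cos(\nu\cdot y/r+z)$. Since $\|X_s-X_s'\|_{L^2}\le Cs$, replacing $\varphi_{\xi,z}$ by this cosine changes $\mathbb E[\varphi_{\xi,z}(X_s)-\varphi_{\xi,z}(X'_s)]$ by at most $C/M^3$.

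Expanding the cosine at $X'_s$ and using (10), we obtain

$$\mathbb E\big[\varphi_{\xi,z}(X_s)-\varphi_{\xi,z}(X'_s)\big]\ge\frac1{M^2}\Big(\frac\delta4-\frac CM-C\sqrt s\Big).$$

Fix $M$ large. Then (9) holds for all small $s$, with $\beta_0=\delta/(8M^2)$. $\square$

## 4. The gap for uniformly parabolic equations

In this section we assume

**(H3)** There is $\lambda>0$ such that $a(x,\alpha)\ge\lambda I$ for all $x$ and $\alpha$.

**Theorem 8.** *Assume* (H1) *and* (H3)*.*

(a) *For every Borel set $A$, problem* (3) *with $g=\mathbf 1_A$ has a generalized solution.*

(b) *For every Borel $g:\mathbb R^n\to[0,1]$, with the convention $0\log0=0$,*

$$V_g=\underline U_g\le\overline U_g\le V_g-V_g\log V_g\le V_g+1/e.$$

(c) *Suppose that $b$ and $\sigma$ do not depend on $x$, and that $a$ does depend on $\alpha$. For all $m\in(0,1)$ and $\varepsilon\in(0,T)$ there is a Borel $g:\mathbb R^n\to[0,1]$ such that*

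$$\underline U_g\le m+\varepsilon,\qquad\overline U_g\ge m-m\log m-\varepsilon\qquad\text{on }(0,T-\varepsilon]\times\mathbb R^n.$$

For uniformly parabolic equations with constant coefficients, Theorems 6 and 8 give a dichotomy. At any point with $t<T$, the supremum of $\overline U_g-\underline U_g$ over Borel data with values in $[0,1]$ is $0$ if the covariance is uncontrolled, and $1/e$ otherwise.

### 4.1. The upper bound

The Krylov–Safonov estimate ([16]; [22] for viscosity solutions) and monotone approximation give the following property.

**(P3)** For each $\tau>0$, the functions $S_\tau h$ with $h$ lsc and $0\le h\le1$ have a common modulus of continuity on $\mathbb R^n$.

We also need Choquet's theorem.

**Proposition 9** ([15, Theorem 30.13]). *Let $\Gamma$ be a finite monotone set function defined on all subsets of $\mathbb R^n$. Suppose that $\Gamma(A_i)\uparrow\Gamma(A)$ whenever $A_i\uparrow A$, and that $\Gamma(K)=\inf\{\Gamma(O):O\supset K\text{ open}\}$ for compact $K$. Then $\Gamma(A)=\sup\{\Gamma(K):K\subset A\text{ compact}\}$ for every Borel set $A$.*

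*Proof of Theorem 8 (a) and (b).* Fix $(t_0,x_0)$ with $\tau=T-t_0>0$. Put $\tau_j=2^{-j}\tau$ and $Y_j=X_{\tau-\tau_j}$ for $j\ge0$. For any $A\subset\mathbb R^n$ define

$$u_A^j=\inf\{S_{\tau_j}\mathbf 1_O:\ O\supset A\text{ open}\},\qquad\Gamma(A)=u_A^0(x_0).$$

By (P3), $u_A^j$ is continuous. By (P1) and (4), the sequences $S_{\tau_j}\mathbf 1_O(Y_j)$ and $u_A^j(Y_j)$ are supermartingales under every $P\in\mathcal P(x_0)$.

For a Borel set $\mathcal E$ of paths on $[0,\tau]$, write $c(\mathcal E)=\sup_{P\in\mathcal P(x_0)}P(\mathcal E)$. Fix $\varepsilon>0$, $\eta\in(0,1/3)$, and a compact set $\mathcal K$ of paths with $c(\mathcal K^c)\le\varepsilon$.

*Step 1.* We claim that, for any $A$, the set

$$\mathcal Z_A=\{X\in\mathcal K:\ X_\tau\in A,\ \ u_A^j(Y_j)\le1-3\eta\text{ for all }j\}$$

is contained in relatively open subsets of $\mathcal K$ on which $c$ is arbitrarily small.

By (P3) and compactness, there are open sets $O_0\supset O_1\supset\dots\supset A$ such that $S_{\tau_j}\mathbf 1_{O_j}<u_A^j+\eta$ on a ball containing all the paths of $\mathcal K$. Put $v_i(j)=S_{\tau_j}\mathbf 1_{O_i}(Y_j)$. This is a continuous function of the path, nonincreasing in $i$.

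On $\mathcal Z_A$ we have $v_j(j)<1-2\eta$ for all $j$. We also have $\lim_jv_i(j)=1$ for each $i$, because $V_{\mathbf 1_{O_i}}$ is lsc up to time $T$ and $X_\tau\in O_i$.

Let $\mathcal O_N$ consist of the paths of $\mathcal K$ for which there are $0=j_0<j_1<\dots<j_N$ with

$$v_{j_{k-1}}(j_k)>1-\eta\quad(1\le k\le N),\qquad v_j(j)<1-2\eta\quad(j\le j_N).$$

This set is relatively open and contains $\mathcal Z_A$. Define stopping indices by

$$J_0=0,\qquad J_k=\min\{j>J_{k-1}:\ v_{J_{k-1}}(j)>1-\eta\}.$$

On $\mathcal O_N$, the monotonicity in $i$ gives $J_k\le j_k$ by induction. In particular $J_N<\infty$ and $v_{J_k}(J_k)<1-2\eta$ for $k<N$.

By the maximal inequality for supermartingales, the conditional probability of $\{J_{k+1}<\infty\}$ given the past at index $J_k$ is at most $v_{J_k}(J_k)/(1-\eta)$. Therefore

$$c(\mathcal O_N)\le\Big(\frac{1-2\eta}{1-\eta}\Big)^N,$$

which proves the claim.

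*Step 2.* Let $A_i\uparrow A$ and $u^j=\sup_iu_{A_i}^j$. Then $u^j(Y_j)$ is a supermartingale. So the relatively open set

$$\mathcal O'=\{X\in\mathcal K:\ u^j(Y_j)>1-3\eta\text{ for some }j\}$$

satisfies $c(\mathcal O')\le\sup_i\Gamma(A_i)/(1-3\eta)$.

A path of $\mathcal K$ that ends in $A$ belongs to $\mathcal O'$ or to some $\mathcal Z_{A_i}$. By Step 1, all such paths lie in a relatively open set $\mathcal O$ with $c(\mathcal O)\le c(\mathcal O')+\varepsilon$.

The endpoints of the paths of $\mathcal K\setminus\mathcal O$ form a compact set disjoint from $A$. Its complement $O$ is an open neighbourhood of $A$, and $\{X_\tau\in O\}\subset\mathcal O\cup\mathcal K^c$. Hence

$$\Gamma(A)\le\frac{\sup_i\Gamma(A_i)}{1-3\eta}+2\varepsilon.$$

Since $\eta$ and $\varepsilon$ are arbitrary, $\Gamma(A_i)\uparrow\Gamma(A)$.

*Step 3.* For compact $K$, the compactness of $\mathcal P(x_0)$, applied to shrinking closed neighbourhoods of $K$, gives $\Gamma(K)=S_\tau\mathbf 1_K(x_0)$. For Borel $A$, Propositions 2 and 9 now yield

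$$\overline U_{\mathbf 1_A}(t_0,x_0)\le\Gamma(A)=\sup_{K\subset A}\Gamma(K)\le V_{\mathbf 1_A}(t_0,x_0).$$

This proves (a).

For (b), observe that $g\le N^{-1}\sum_{k=0}^{N-1}\mathbf 1_{\{g>k/N\}}$. By Proposition 2, the map $g\mapsto\overline U_g$ is monotone and sublinear. Apply (a) and Markov's inequality to each term, and let $N\to\infty$. We obtain

$$\overline U_g\le\int_0^1\min\{1,V_g/y\}\,dy=V_g-V_g\log V_g.\qquad\square$$

### 4.2. Optimality of the bound

Throughout this subsection the hypotheses of Theorem 8 (c) hold. By (4), a constant upper bound on $S_\tau g$, or a constant lower bound on $S_\tau h$ with $h$ lsc, remains valid for all larger $\tau$.

The first lemma shows that the controller can aim at any one of infinitely many disjoint sets.

**Lemma 10.** *For all $\tau,\varepsilon>0$ there are $\chi_1,\chi_2,\ldots\in BUC$ with values in $[0,1]$ such that $\chi_i\chi_j=0$ for $i\ne j$, and $S_\tau\chi_j\ge1-\varepsilon$ on $\mathbb R^n$ for every $j$.*

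*Proof.*

*Step 1. A bias at one scale.* Choose $\alpha_1,\alpha_2$ and a unit vector $\nu$ such that the numbers $c_i=\exp(-\frac12\nu\cdot a(\alpha_i)\nu)$ are different. Put $\beta=|c_1-c_2|/4$ and $\varphi_r(x)=\cos(\nu\cdot x/r)$. The two constant controls give

$$S_{r^2}(\pm\varphi_r)\ge\max\{\pm c_1\varphi_r,\ \pm c_2\varphi_r\}-Cr.$$

The maximum on the right is a periodic function of the phase $\nu\cdot x/r$, with mean value $|c_1-c_2|/\pi$.

Fix $s>0$. After time $s-r^2$ under a constant control, the phase is Gaussian, with variance tending to infinity as $r\to0$. Its law modulo $2\pi$ tends to the uniform law, uniformly in the initial point. Hence, for all sufficiently small $r$,

$$S_s(\pm\varphi_r)\ge\beta\quad\text{on }\mathbb R^n. \tag{11}$$

*Step 2. Splitting.* Let $f\in BUC$ take values in $[0,1]$. We construct $f_+,f_-\in BUC$ such that

$$0\le f_\pm\le f,\qquad f_+f_-=0,\qquad S_\tau f_\pm\ge S_\tau f-\varepsilon. \tag{12}$$

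Choose $N$ with $q=(1-\beta^2)^{N/2}\le\varepsilon/2$. For scales $r_1,\dots,r_N$ to be chosen, define

$$R_k^\pm=\prod_{i\le k}(1\mp\beta\varphi_{r_i}),\qquad G_k^\pm=f-q^{-1}(1-\beta^2)^{N-k}fR_k^\pm.$$

Then $G_0^\pm=(1-q)f$ and

$$G_k^\pm=G_{k-1}^\pm+\rho_k^\pm\,(\pm\varphi_{r_k}-\beta),\qquad\text{where }\ \rho_k^\pm=\beta q^{-1}(1-\beta^2)^{N-k}fR_{k-1}^\pm\ge0.$$

The functions $G_{k-1}^\pm$ and $\rho_k^\pm$ do not depend on $r_k$. Choose first $s$ small in (6), and then $r_k$ small in (11). For both signs we get

$$S_\tau G_k^\pm\ge S_\tau G_{k-1}^\pm-\frac{\varepsilon}{2N}.$$

Set $f_\pm=f\cdot(1-R_N^\pm/q)^+$. Since $f_\pm\ge G_N^\pm$, the last inequality in (12) holds. Since $R_N^+R_N^-\ge(1-\beta^2)^N=q^2$, we have $f_+f_-=0$.

*Step 3.* Start from $f_0=1$. At stage $j$, split $f_{j-1}$ as in (12) with error $2^{-j}\varepsilon$, and call the two parts $\chi_j$ and $f_j$. The functions $\chi_j$ have the required properties. $\square$

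The second lemma provides a bet with prescribed odds.

**Lemma 11.** *Let $p\in(0,1)$ and $\tau,\varepsilon>0$. There are an open set $B$ and functions $\ell_-,\ell_+,\rho\in BUC$ with values in $[0,1]$ such that*

$$\ell_-\le\mathbf 1_B\le\ell_+,\qquad\rho=1\text{ outside }B,\qquad\rho=0\text{ on }\operatorname{supp}\ell_-,$$

$$S_\tau\ell_+\le p+\varepsilon,\qquad S_\tau\ell_-\ge p-\varepsilon\qquad\text{on }\mathbb R^n.$$

*Proof.* We first show that no law of $X_\tau$ charges a hyperplane $\{x_1=y\}$. Lemma 5, with $\chi=1$, $I=\{1\}$ and $z_1=-y/r$, gives

$$P(X_s^1=y)\le1-\gamma/2$$

for every $s>0$, every initial point and every $P$. By (P1), $P(X_\tau^1=y\mid\mathcal F_t)\le1-\gamma/2$ for $t<\tau$. As $t\uparrow\tau$, this martingale converges to the indicator of $\{X_\tau^1=y\}$. So that event is null.

For $r>0$ and $0\le d\le r/2$, put $B_d=\{x:\operatorname{dist}(x_1,r\mathbb Z)<d\}$. By the preceding paragraph and the compactness of $\mathcal P(0)$,

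$$\sup_{P\in\mathcal P(0)}P\big(|\operatorname{dist}(X_\tau^1,r\mathbb Z)-d|\le\eta\big)\longrightarrow0\qquad(\eta\to0). \tag{13}$$

Hence $d\mapsto S_\tau\mathbf 1_{B_d}(0)$ is continuous and goes from $0$ to $1$. Choose $B=B_d$ so that it equals $p$.

By (13), there are continuous $r$-periodic functions $\ell_-\le\mathbf 1_B\le\ell_+$ of $x_1$ alone, with values in $[0,1]$, such that $\operatorname{supp}\ell_-\subset B$ and $|S_\tau\ell_\pm(0)-p|\le\varepsilon/2$. A periodic $\rho$ as in the statement then exists.

The coefficients are constant, so $S_\tau\ell_\pm$ are also $r$-periodic functions of $x_1$. By (P3), their oscillation is at most $\varepsilon/2$, provided $r$ was chosen small enough at the outset. $\square$

*Proof of Theorem 8 (c).* All the lsc functions below are bounded. Call a pair $(m,M)$ with $0<m\le M\le1$ *attainable* if, for all $\tau,\varepsilon>0$, there is a Borel $g:\mathbb R^n\to[0,1]$ such that, on $\mathbb R^n$,

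$$S_\tau g\le m+\varepsilon,\qquad S_\tau h\ge M-\varepsilon\quad\text{for every lsc }h\ge g. \tag{14}$$

The pair $(1,1)$ is attainable. Suppose that $(m',M')$ is attainable, let $p\in(0,1)$, and put

$$m=pm',\qquad M=m+p(M'-m).$$

We show in two steps that $(m,M)$ is attainable.

*Step 1. One bet.* We first obtain (14) for those lsc $h$ that satisfy $h\ge\max\{g,m\}$.

Take $B,\ell_\pm,\rho$ from Lemma 11 for $(p,\tau/2,\varepsilon)$. Choose $s\le\tau/2$ with $\omega_{\ell_+}(s)\le\varepsilon$ and $\omega_\rho(s)\le\varepsilon$. Let $g'$ satisfy (14) for the pair $(m',M')$ and the parameters $(s,\varepsilon)$. Set $g=\mathbf 1_Bg'$.

By (5), $S_sg\le S_s(\ell_+g')\le m'\ell_++2\varepsilon$. By (4), it follows that $S_\tau g\le m+3\varepsilon$.

Let $h\ge\max\{g,m\}$ be lsc. Then $h+\rho$ is an lsc majorant of $g'$. So on $\operatorname{supp}\ell_-$,

$$S_sh\ge S_s(h+\rho)-S_s\rho\ge M'-2\varepsilon.$$

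Also $S_sh\ge m$ everywhere. Thus $S_sh\ge m+(M'-m)\ell_--2\varepsilon$, which gives $S_\tau h\ge M-3\varepsilon$. As $\varepsilon$ is arbitrary, this is the assertion.

*Step 2. Infinitely many bets.* Take $\chi_j$ from Lemma 10 for $(\tau/2,\varepsilon)$. Choose $s_j\le\tau/2$ with $\omega_{\chi_j}(s_j)\le2^{-j}\varepsilon$. Let $g_j$ be given by Step 1 for the parameters $(s_j,2^{-j}\varepsilon)$. Define

$$g=m+\sum_j\chi_j\,(g_j-m).$$

This function is Borel and takes values in $[0,1]$. By (5), $S_{s_j}\big(\chi_j(g_j-m)\big)\le2^{1-j}\varepsilon$. Using (4) and summing, we obtain $S_\tau g\le m+2\varepsilon$.

Let $h\ge g$ be lsc and fix $x$. Choose $\rho\in BUC$ with values in $[0,1]$, equal to $1$ outside a closed ball $D$, and such that $S_\tau\rho(x)\le\varepsilon$.

The compact set $D\cap\{h\le m-\varepsilon\}$ is covered by the disjoint open sets $\{\chi_k>0\}$. It therefore misses $\{\chi_j>0\}$ for some $j$. For this $j$,

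$$h+\varepsilon+\rho+(1-\chi_j)\ge\max\{g_j,m\}\quad\text{on }\mathbb R^n.$$

Indeed, the left side is at least $1$ outside $D\cap\{\chi_j>0\}$. On that set we have $h>m-\varepsilon$ and $h\ge g_j-(1-\chi_j)$.

By the choice of $g_j$ and by (5),

$$S_{s_j}h\ge M-3\varepsilon-S_{s_j}\rho-(1-\chi_j).$$

Applying $S_{\tau-s_j}$ gives

$$S_\tau h(x)\ge M-3\varepsilon-S_\tau\rho(x)-1+S_{\tau-s_j}\chi_j(x)\ge M-5\varepsilon.$$

So $(m,M)$ is attainable.

*Step 3. Iteration.* By induction, $\big(p^k,\ p^k(1+k(1-p))\big)$ is attainable for every $k$. Given $m\in(0,1)$, take $p=m^{1/k}$. Then $k(1-p)\to-\log m$ as $k\to\infty$. The conclusion follows from (14) and Proposition 2. $\square$

**Remarks.** Under (H3), the terminal law of a constant control has full support [21]. So if the covariance depends on the control at even one point, Lemma 7 and Theorem 3 give a counterexample at every initial position with $t_0<T$.

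The counterexamples of Theorem 3 are differences of semicontinuous functions and are smooth on a dense open set. Semicontinuous data themselves always have a generalized solution, by the proof of Proposition 2.

Hypothesis (H2) cannot be removed from Theorem 3. For $\sigma=0$, statement (i) is the theorem of [19], while the terminal laws may include a continuum of Dirac masses. We have not classified the equations in which the noise vanishes for some states or controls but not for others.

**Example 1.** Let $n=1$ and $dX_t=\alpha_t\,dW_t$, where $\alpha_t\in[\underline\sigma,\overline\sigma]$ and $0<\underline\sigma<\overline\sigma$. Then (3) is the uncertain volatility equation, or $G$-heat equation ([1], [7]),

$$u_t+\tfrac12\overline\sigma^2(u_{xx})^+-\tfrac12\underline\sigma^2(u_{xx})^-=0.$$

For suitable Borel rewards with values in $[0,1]$, every supersolution dominating the reward overestimates the value by almost $1/e$. This happens however close $\underline\sigma$ is to $\overline\sigma$.

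**Example 2.** Let $\mathcal A=[-1,1]$, and let $f$ be bounded and Lipschitz. The degenerate system

$$dY_t=f(Z_t)\,dt,\qquad dZ_t=\alpha_t\,dt+dW_t$$

satisfies (8), so its Bellman equation has a generalized solution for all bounded Borel data. If the control is moved to the first equation, then (8) fails, and so does this conclusion.

**Example 3.** Parts (a) and (b) of Theorem 8 can fail without (H3). In $\mathbb R^2\times\mathbb R$, let $dY_t=\alpha_t\,dt$ with $|\alpha_t|\le1$, and $dZ_t=dW_t$. Start at the origin, with horizon $1$. Take distinct unit vectors $y_0,y_1,\dots$ with $y_k\to y_0$, and set

$$A=\big(\{y_0\}\times(-\infty,0]\big)\cup\bigcup_{k\ge1}\big(\{y_k\}\times[0,\infty)\big).$$

On $\{|Y_1|=1\}$ we have $Y_1=Y_s/s$ for every $s\in(0,1]$. Conditioning at time $s$ and letting $s\to0$ shows that $V_{\mathbf 1_A}=1/2$ at the initial position. On the other hand, for each $R$, every open neighbourhood of $A$ contains $\{y_k\}\times[-R,\infty)$ for large $k$. Hence $\overline U_{\mathbf 1_A}=1$ there.
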